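# Edge Labels, Alphabet Size and the Gap to Capacity for Non-binary LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how quickly regular LDPC codes with fixed degrees can approach capacity under belief propagation as the alphabet size $q=2^m$ grows. Fix a variable degree $l\ge3$ and a check degree $r>l$. We show that every locally tree-like sequence of $(l,r)$-regular graphs can be labelled by invertible binary matrices so that the bit error probability vanishes on all binary memoryless symmetric channels whose capacity exceeds the design rate by $c_2/m$. The labels do not depend on the channel, but labels of adjacent edges are correlated. Conversely, on typical graphs of the regular ensemble, every labelling needs a gap of at least $c_1/m$ on every such channel. The constants depend only on $l$ and $r$. On these graphs, the smallest alphabet that permits a gap $\delta$ therefore has size $2^{\Theta(1/\delta)}$.

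# 1 Introduction

Binary LDPC codes can approach the capacity of *binary memoryless symmetric* (BMS) channels under *belief propagation* (BP). Irregular degrees accomplish this on the erasure channel [3], and spatial coupling does so on all BMS channels [8]. The price is a denser graph: a gap $\delta$ to capacity requires a density of order at least $\log(1/\delta)$ [4].

Rathi and Urbanke [1] proposed a different route, namely to keep the degrees fixed and enlarge the alphabet. With uniformly distributed edge labels, the thresholds they computed eventually moved away from capacity. They closed by asking whether a better use of the labels could reverse this. We determine, up to a constant factor, the best that labels can do.

**Theorem 1.1 (Optimal Gap to Capacity)** *Fix $3\le l<r$ and let $R=1-l/r$. There are constants $c_1,c_2>0$, depending only on $l$ and $r$, such that the following holds for every $m\geq1$.*

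1. *Every locally tree-like sequence of $(l,r)$-regular graphs has a labelling by invertible $m\times m$ binary matrices with which BP succeeds on every BMS channel of capacity at least $R+c_2/m$.*
2. *On a typical sequence of $(l,r)$-regular graphs, with any labelling by such matrices, BP succeeds on a BMS channel only if its capacity is at least $R+c_1/m$.*

The terms are defined in Section 2. Success refers to the bit error probability, and random regular graphs are typical. Part 2 includes labels from $\mathrm{GF}(2^m)$ in any basis, and labels chosen after seeing the graph and the channel.

The selection of labels goes back to Davey and MacKay [5]. It was developed for cycle codes in [6] and for multi-bit channels in [7]. Threshold saturation for non-binary codes is treated in [10, 11], and coupled MacKay–Neal codes achieve capacity at fixed degrees [12]. These last three works couple the graph itself. In Theorem 1.1 the graph is given, and may be an expander.

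Our construction places spatial coupling inside the symbols. Its conservation law (Lemma 4.2) is a version of the shift argument used for coupled systems [9, 17]. To lose only a bounded number of bits per symbol, we combine it with continuous phases, unbounded memory, and a termination of geometrically distributed length. The converse uses the entropy functional behind Bowen's $f$-invariant [13]. Both parts use skinny trees, as in [14].

Section 2 fixes notation, and Section 3 contains two facts about local decoding. Parts 1 and 2 of the theorem are proved in Sections 4 and 5. Section 6 lists open questions.

# 2 Preliminaries

Let $G_n$ be a simple bipartite graph with $n$ variable nodes of degree $l$ and $nl/r$ check nodes of degree $r$. A variable $v$ holds a symbol $x_v\in\mathbb F_2^m$. Each edge carries a label $W_{cv}\in\mathrm{GL}_2^m$, and check $c$ imposes
$$\sum_{v\sim c}W_{cv}x_v=0 .$$
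The design rate is $R=1-l/r$. The bits are sent over a BMS channel of capacity $1-h$, which the decoder knows. BP is run on the symbols, as in [1]. It *succeeds* if the average bit error probability $P_b(n,j)$ after $j$ iterations satisfies
$$\lim_{j\to\infty}\limsup_{n\to\infty}P_b(n,j)=0 .$$

The sequence $(G_n)$ is *locally tree-like* if it has $o(n)$ cycles of each fixed length. Random regular graphs have this property. They also have the following one with high probability, for each $\xi>0$ and a suitable $\sigma(\xi)>0$ depending on $l$ and $r$:
$$\text{every set of } s\le\sigma(\xi)n \text{ nodes spans at most } (1+\xi)s \text{ edges.}\tag{1}$$
Indeed, the expected number of violating sets of size $s$ is at most $(C(s/n)^\xi)^s$. Fix such a function $\sigma$. A locally tree-like sequence is *typical* if (1) holds for each $\xi$ and all large $n$.

We also use the following result of [15]. With high probability, the second singular value of the biadjacency matrix of a random $(l,r)$-regular graph is at most $\sqrt{l-1}+\sqrt{r-1}+o(1)$. This is bounded away from the first singular value $\sqrt{lr}$.

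Entropies are in bits, and $h_2$ is the binary entropy function.

# 3 Belief Propagation and Local Decoding

A BMS channel is a mixture of binary symmetric channels [2]. The receiver sees $x_v+Z_v$ and, for each bit, a crossover probability in $[0,1/2]$, which we call its *reliability*. We always condition on the reliabilities unless we say that they are ignored. Thus $H(Z_v)=mh$.

Decoding amounts to estimating the noise from the syndromes
$$S_c=\sum_{v\sim c}W_{cv}Z_v .$$
If the neighbourhood of $v$ is a tree, then $j$ iterations of BP compute the posterior of $Z_v$ given the syndromes within distance $2j-1$. On a locally tree-like sequence, BP therefore succeeds if and only if estimators of bounded radius achieve arbitrarily small error.

The next lemma corrects a small fraction of symbol errors, uniformly in the alphabet size. For an edge $e=(v,c)$, the *tree behind $e$* consists of $v$ and the nodes reached from $v$ through $c$ in at most $2D$ steps.

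**Lemma 3.1 (Local Correction)** *There are $D$ and $\alpha>0$, depending only on $l$ and $r$, with the following property. Consider a typical sequence with injective linear labels, and estimates $\hat Z_u$ that are wrong on a set $\mathcal E$ with $|\mathcal E|\le\alpha n$. For each edge $e=(v,c)$ there is an estimate $A_e$ of $Z_v$, computed from the syndromes and the estimates at depth $2D$ in the tree behind $e$, such that at most $|\mathcal E|/20+o(n)$ of the $A_e$ are wrong.*

*Proof.* Discard the $o(n)$ edges near short cycles. A *skinny tree* for $e$ starts with $v$, $c$ and one further neighbour of $c$, which has level 1. Each of its variables of level $i<D$ continues through two further checks, and each of these continues to one variable of level $i+1$. There are $2^{D-1}$ leaves, at level $D$. Call a set *light* for $e$ if it contains fewer than half the leaves of every skinny tree.

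Choose an assignment on the tree behind $e$ that has the observed syndromes and differs from $\hat Z$ on a light set. Let $A_e$ be its value at $v$, or zero if there is no such assignment.

If $\mathcal E$ is light, then $Z$ is a candidate. Suppose two candidates differ at $v$. By injectivity, any check that meets the support of their difference meets it at least twice. This support therefore contains a skinny tree. All leaves of that tree lie in the union of two light sets, which is impossible. Hence $A_e=Z_v$ whenever $\mathcal E$ is light.

It remains to count the edges for which $\mathcal E$ is not light. Their trees lie in the $4D$-neighbourhood of $\mathcal E$, which has at most $C_D|\mathcal E|$ nodes. Suppose $C_D\alpha\le\sigma(\xi)$. By (1), a component of this neighbourhood with $s\ge1/\xi$ nodes becomes a tree after deleting at most $2\xi s$ edges. Only $o(n)$ smaller components contain cycles. Delete edges to obtain a forest, and root each of its trees. The deletions affect the trees behind at most $C'_D\xi|\mathcal E|+o(n)$ edges.

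For an unaffected edge, take a skinny tree with at least half its leaves in $\mathcal E$. Four subtrees hang from its variables of level 3. At most one contains the node of the skinny tree closest to the root of the forest. Three others descend in the forest, and one of these has at least $2^{D-1}/12$ leaves in $\mathcal E$.

Its top variable thus has that many descendants in $\mathcal E$ exactly $2(D-3)$ generations below. There are at most $24\cdot2^{-D}|\mathcal E|$ such variables, and each has level 3 for at most $r^7$ edges. The total count is at most
$$(24\cdot2^{-D}r^7+C'_D\xi)|\mathcal E|+o(n).$$
Choose $D$ large, then $\xi$ small, then $\alpha$ small. ∎

We decrease $\alpha$, if necessary, so that $\alpha<1$ and $h_2(\alpha/2)\le l/(2r)$.

In a *tree model*, the nodes and edges of the infinite $(l,r)$-regular tree carry independent random data. These are identically distributed among variables, among checks, and among edges. The public part of the data is called the *marks*. Noise symbols, labels and observations are local functions of the data, given by the same rule everywhere. Part (a) below is a standard spectral bound for such models; compare [16].

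**Lemma 3.2 (Tree Models)** *There is $\gamma>0$, depending only on $l$ and $r$, such that in every tree model the following hold.*

*(a) If $\varphi_v\in[0,1]$ is a fixed measurable function of the data as seen from $v$, then*
$$\mathbb E\min_{v\sim c}\varphi_v\le\mathbb E\varphi_v-\gamma\operatorname{Var}\varphi_v .$$

*(b) Suppose that the labels are injective and all syndromes are observed. If a symbol can be estimated with error probability less than $\alpha$, then estimators of bounded radius achieve arbitrarily small error.*

*Proof.* Functions of the data can be approximated by functions of bounded radius. Evaluate these on a locally tree-like sequence with fresh independent data. Their empirical averages converge in probability to their expectations on the tree.

For (a), use graphs with the spectral gap stated in Section 2. On these graphs, the variance of the $r$ values at a check, averaged over the checks, is at least $\gamma$ times the overall variance. For numbers in $[0,1]$, the mean minus the minimum is at least the variance. This proves (a).

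For (b), let $p<\alpha$ be the optimal error probability. By martingale convergence, estimators of bounded radius approach it. Applying Lemma 3.1 on a typical sequence gives estimators with limiting error at most $p/20$. Hence $p=0$. ∎

# 4 Labels with a Gap of Order $1/m$

We first analyse a tree model that has rectangular labels and some extra observations. We then realize two copies of it by invertible labels, so that each copy supplies the extra observations of the other.

## 4.1 The Chain Model

A *probe* of a linear functional of the noise is its value plus an independent Bernoulli$((1-b)/2)$ bit. We assume $b\ge b_0:=R^r$. A *random probe* of a vector uses a uniformly random, publicly known functional. Let $K$ be geometric, with
$$\mathbb P(K=k)=\mu(1-\mu)^k,\qquad k\ge0 .$$
A *random interval* is a cyclic interval with a uniform starting point and an independent length of mean at most $J$.

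The *chain model* has parameters $N,\mu,L,J$. All the random choices below are independent.

**Variables.** Variable $v$ has noise bits $z_0,\dots,z_N$. The bits $z_0,\dots,z_{N-3}$ form its *prefix*. Its marks include two uniform numbers $\theta_v,\tau_v\in[0,1]$ and a random interval of *erased* indices in $\mathbb Z_{N+1}$. Erased bits are uniform. The other bits are channel noise bits with their reliabilities. Put
$$X_v=\begin{cases}(z_0,\dots,z_N),&\theta_v<\tau_v,\\ (z_0,\dots,z_{N-1}),&\text{otherwise.}\end{cases}$$
We observe $\min(K_v,\lfloor\sqrt N\rfloor)$ random probes of $X_v$, where $K_v$ is a copy of $K$. We also observe $L$ *direct* probes of each of $z_{N-2},z_{N-1},z_N$.

**Checks.** Check $c$ has uniform marks $\theta_c,\tau_c\in[0,1]$ and a random interval of *muted* indices in $\mathbb Z_N$.

**Edges.** The edge $(v,c)$ has *offset* $o=\mathbb 1\{\theta_v>\theta_c\}$. Its label has rows $0,\dots,N+1$ and columns $0,\dots,N$. Row $j$ has a *pivot* 1 in column $j-o$, if that column exists. In an unmuted row $j\le N-1$, the entries to the left of the pivot are independent and uniform. All other entries are zero.

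These labels are injective. Exactly one row of each is zero: row $0$ if $o=1$, and row $N+1$ if $o=0$.

**Proposition 4.1 (Threshold of the Chain)** *There are $\mu$ and $L_0$, depending only on $l$ and $r$, with the following property. For every $J$ there are $N_0$ and $C$ such that, if $L\ge L_0$, $N\ge N_0$ and $h\le l/r-C/N$, then estimators of bounded radius recover the symbols of the chain model with arbitrarily small error.*

Until the last step of the proof we use only part of the observations. Let $\mathcal Y$ consist of all marks and labels, the random probes, and the following syndrome bits at each check $c$: the unmuted rows $j\le N-2$, and row $N-1$ if it is unmuted and $\theta_c<\tau_c$. In Sections 4.2–4.4, $S_c$ denotes these bits. None of them involves a bit $z_N$.

## 4.2 A Conservation Law

Define two entropies by modifying the model at a single node.

- Set $\tau_v=1$, so that $z_N$ is part of $X_v$. Let $H_{\rm var}=H(z_N\mid\mathcal Y)$.
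- Set $\tau_c=0$, so that row $N-1$ of $c$ is not observed. Let $H_{\rm chk}$ be the entropy of this syndrome bit given $\mathcal Y$, counted as zero when the row is muted.

**Lemma 4.2 (Conservation Law)** $\ \dfrac lr H_{\rm chk}\le H_{\rm var}$.

*Proof.* Fix an edge $(v,c)$ with label $W$, and write $S_c=WX_v+\Sigma$, where $\Sigma$ is the contribution of the other neighbours. Remove the edge. Let $Y'$ and $Y''$ be the marks and observations on the sides of $v$ and $c$, excluding $S_c$. The pairs $(X_v,Y')$ and $(\Sigma,Y'')$ are independent. By the chain rule,
$$H(X_v\mid\mathcal Y)+H(S_c\mid\mathcal Y\setminus S_c)=H(X_v\mid Y')+H(\Sigma\mid Y'').\tag{2}$$
This also holds for any fixed values of $\theta_v$ and $\theta_c$. The right side does not depend on $W$.

Give $\theta_v$ and $\theta_c$ a common uniform value, and sample everything else as usual. Let $\Delta$ be the increase in the first term of (2) when the offset of this edge is changed from 0 to 1. The second term then decreases by $\Delta$.

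Let $V(\theta)$ be $H(X_v\mid\mathcal Y)$ when $\theta_v=\theta$. Fix $\tau_v$ and the phases $\theta_c$ of the neighbours, and move $\theta$ from 0 to 1. The model changes at only $l+1$ points. When $\theta$ passes a neighbouring phase, one offset changes from 0 to 1. When it passes $\tau_v$, the bit $z_N$ leaves $X_v$, which is equivalent to revealing it. Averaging gives
$$V(1)-V(0)=l\Delta-H_{\rm var}.$$

At $\theta=0$ all offsets at $v$ are 0 and $z_N$ belongs to $X_v$. Reveal $z_0$ and lower the other indices by one. Since the law of the erased interval is rotation invariant, the result has the law of the model at $\theta=1$. Thus $V(1)\le V(0)$, and $l\Delta\le H_{\rm var}$.

Similarly, let $U(\theta)$ be $H(S_c\mid\mathcal Y\setminus S_c)$ when $\theta_c=\theta$. As $\theta$ increases, $r$ offsets change from 1 to 0, and row $N-1$ is removed. Hence
$$U(1)-U(0)=r\Delta-H_{\rm chk}.$$
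At $\theta=0$, row 0 vanishes on every edge. Delete it and lower the other row indices by one. This gives the law of the model at $\theta=1$. So $U(1)=U(0)$, and $r\Delta=H_{\rm chk}$. ∎

## 4.3 Random Probes

After a geometric number of probes, a vector is essentially either known or unknown. We need this with an error that is small *relative* to the probability of knowing the vector, since that probability could be tiny.

**Lemma 4.3 (Random Probes)** *There is a function $\eta=\eta(\mu)$, depending only on $b_0$ and tending to zero with $\mu$, with the following property. Let $X$ be a random binary vector with arbitrary side information. Observe $K$ random probes of $X$. Let $\varphi$ be the posterior probability of the true value of $X$ with at most three specified bits omitted.*

*(a) $\mathbb E\varphi(1-\varphi)\le\eta\,\mathbb E\varphi$.*

*(b) Suppose we observe instead $K$ random probes of $(X,z)$, where $z$ is a further bit. There is an estimator of $z$ that answers with probability $(1-\eta)\mathbb E\varphi$ and otherwise abstains. Given that it answers, it errs with probability at most $\eta$. Whether it abstains, errs or is correct does not depend on the value of $z$.*

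*Proof.* Let $\pi_k(\cdot)$ be the posterior of $X$ after $k$ probes. Put $\hat\pi_k=\pi_k(X)$ and
$$g_k=\mathbb E\hat\pi_k=\mathbb E\sum_x\pi_k(x)^2,\qquad g=\mathbb Eg_K .$$
Write the next probe as a sign $O=\chi_u(X)\varepsilon$, where $\chi_u(x)=(-1)^{u\cdot x}$ and $\mathbb E\varepsilon=b$. Let $\beta_u=\sum_x\pi_k(x)\chi_u(x)$. Bayes' rule gives
$$\pi_{k+1}(x)-\pi_k(x)=\pi_k(x)\frac{bO(\chi_u(x)-\beta_u)}{1+bO\beta_u}.$$
The sign $O$ has probability $(1+bO\beta_u)/2$. So the mean square of this increment is at least $b^2\pi_k(x)^2(\chi_u(x)-\beta_u)^2$. By Parseval's identity, the last factor has average at least $(1-\pi_k(x))^2$ over $u$. The posterior is a martingale, and therefore
$$g_{k+1}-g_k\ge b^2\,\mathbb E\hat\pi_k(1-\hat\pi_k)^2 .$$

Now $\mathbb Eg_{K+1}\le g/(1-\mu)$. Take $\mu\le1/4$ and put $\zeta=\sqrt{2\mu}/b_0$. Averaging over $K$ and applying the Cauchy–Schwarz inequality, we get
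$$\mathbb E\hat\pi_K(1-\hat\pi_K)\le\zeta g.\tag{3}$$

The quantity $\mathbb E(\varphi-\hat\pi_K)$ is the expected sum of $\pi_K(x)\pi_K(x')$ over ordered pairs $x\ne x'$ that differ only in the omitted bits. Each $x$ has at most seven partners. If $\pi_K(x')\le\pi_K(x)$, the product is at most $2\pi_K(x)^2(1-\pi_K(x))$. Hence
$$0\le\mathbb E(\varphi-\hat\pi_K)\le28\zeta g.\tag{4}$$
Since $\varphi\ge\hat\pi_K$, (3) and (4) prove (a).

For (b), let $\mathbb P_0$ be the law under which the probe values are independent uniform signs. The likelihood ratio of $k$ probes of $X$ with respect to $\mathbb P_0$ is
$$M_k=\sum_x\pi_0(x)\prod_{i\le k}\bigl(1+bO_i\chi_{u_i}(x)\bigr).$$
Probe $k+1$ contributes at most $b^2\mathbb E\beta_u^2\le g_k$ nats to the relative entropy. Thus
$$\mathbb E_0[M_K\ln M_K-M_K+1]\le\sum_k\mathbb P(K>k)g_k\le g/\mu .$$
The integrand is nonnegative, and it exceeds $1/2$ when $M_K<\mu^2$. It follows that
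$$\mathbb P(M_K<\mu^2)\le\mu^2\,\mathbb P_0(M_K<\mu^2)\le2\mu g .$$
By (3) we also have $\mathbb P(\hat\pi_K\ge1/2)\ge(1-2\zeta)g$.

Take $s=\lceil\mu^{-1/2}\rceil$ further probes. Keeping only the term $x=X$ gives
$$M_{K+s}\ge M_K\hat\pi_K\prod_{i=1}^s(1+b\varepsilon_{K+i}).$$
The product is independent of the other factors. Moreover,
$$\mathbb E(1+b\varepsilon)^{-1/2}\le\tfrac12\bigl(\sqrt{1+b_0}+\sqrt{1-b_0}\bigr)<1 .$$
By Markov's inequality, the product is at least $2\mu^{-3}$ with probability $1-o(1)$ as $\mu\to0$. The law of $K$ is at least $(1-\mu)^s$ times the law of $K+s$. Using (4), we conclude that
$$\rho:=\mathbb P(M_K\ge1/\mu)\ge(1-o(1))\,\mathbb E\varphi,\qquad \mathbb P_0(M_K\ge1/\mu)\le\mu\rho .$$

For each candidate value of $z$, remove its contribution from the probes and compute $M_K$. Answer if exactly one candidate gives $M_K\ge1/\mu$. The true candidate produces probes of $X$. The false candidate multiplies these by independent uniform signs, which gives the law $\mathbb P_0$. Neither sequence depends on $z$. The answer is correct with probability at least $(1-\mu)\rho$ and wrong with probability at most $\mu\rho$. Discarding answers at random yields (b). ∎

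## 4.4 Proof of Proposition 4.1

Let $\varphi_v$ be the posterior probability, given $\mathcal Y$, of the true prefix of $v$. Put $a=\mathbb E\varphi_v$. A given index is erased or muted with probability at most $J/N$. For large $N$, truncating $K$ at one node matters with probability at most $1/N$. Constants in $O(1/N)$ below depend only on $l$, $r$ and $J$.

*The check side.* Consider the model that defines $H_{\rm chk}$. Unless it is muted, row $N-1$ has independent uniform coefficients on the $r$ neighbouring prefixes, and these coefficients do not affect any observed bit. By Parseval's identity, the mean squared posterior bias of this syndrome bit is at most the posterior collision probability of the $r$ prefixes.

Expected collision probabilities increase with information, so we may return to the original model. There the expected collision probability is the expected posterior probability of the true $r$-tuple. This is at most $\mathbb E\min_{v\sim c}\varphi_v$. Now use $1-h_2((1+x)/2)\le x^2$, Lemma 3.2(a), Lemma 4.3(a), and the identity $\operatorname{Var}\varphi_v=a(1-a)-\mathbb E\varphi_v(1-\varphi_v)$. They give
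$$H_{\rm chk}\ge1-a+\gamma a(1-a)-\gamma\eta a-O(1/N).\tag{5}$$

*The variable side.* Apply Lemma 4.3(b) with $X=(z_0,\dots,z_{N-1})$ and $z=z_N$. The side information is $\mathcal Y$ without the probes of $v$ and without the reliability of $z$. Probes of $X$ are at least as informative about the prefix as probes of $(X,z)$. So the quantity $\mathbb E\varphi$ in the lemma is at least $a$.

After discarding further answers, the estimator answers with probability $(1-\eta)a$. Its abstention is independent of the reliability of $z$, and carries no information about $z$ given the marks. By Fano's inequality,
$$H_{\rm var}\le h(1-a)+(\eta+h_2(\eta))a+O(1/N).\tag{6}$$

*Conclusion.* Insert (5) and (6) into Lemma 4.2. For some $\eta'$ that tends to zero with $\mu$, and some constant $C'$,
$$\Bigl(\frac lr-h\Bigr)(1-a)+\frac{l\gamma}r\,a(1-a)\le\eta'a+\frac{C'}N.\tag{7}$$
Choose $\mu$ so that $\eta'\le l\gamma\alpha/(2r)$. If $1-a\ge\alpha/2$, then (7) implies $l/r-h\le2C'/(\alpha N)$. Taking $C>2C'/\alpha$ therefore forces $a>1-\alpha/2$.

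The MAP estimate of the prefix then errs with probability less than $\alpha/2$. For $L_0$ large, the direct probes give the last three bits with total error at most $\alpha/4$. Now use all rows of the checks. The labels are injective, so Lemma 3.2(b) completes the proof. ∎

## 4.5 Realization by Invertible Labels

We now prove part 1 of Theorem 1.1. By enlarging $c_2$ we may assume that $m$ is large. Fix $\mu$ as above, and fix $L\ge L_0$ with
$$\omega:=(1-b_0^2)^{L/2}<\frac1{r-1}.$$
Write $m=2l+(N_1+1)+(N_2+1)$ with $|N_1-N_2|\le1$.

A symbol consists of $2l$ *seed* bits $s_{k,i}$, where $k\in\{1,2\}$ and $1\le i\le l$, and the bits of two chains with parameters $N_1$ and $N_2$. A check consists of $2(l-1)$ *seed rows* and the $N_1+2$ and $N_2+2$ rows of the chains. This makes $m$ rows.

Number the edges at each variable from 1 to $l$. Colour the checks with $Q=r(l-1)+1$ colours $0,\dots,Q-1$, so that checks with a common neighbour have different colours. The label of an edge $e$ at $v$ will be $\widetilde W_eP_v$, where $\widetilde W_e$ starts from the two chain labels. We complete the construction in three steps.

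1. **Seeds.** On edge number $i$, put $s_{k,i}$ in the zero row of chain $k$, for $k=1,2$. Match the other $2(l-1)$ seeds bijectively to the seed rows.

2. **Probes for chain 2.** Draw the probe functionals of chain 2 at $v$, both random and direct. Let the erased interval of chain 1 have one index for each of them. The matrix $P_v$ adds each functional to the corresponding bit of chain 1 and fixes all other bits. It is invertible. Chain 2 has no erased indices.

3. **Probes for the seeds and chain 1.** Give each edge an independent copy $K_e$ of $\min(K,\lfloor\sqrt{N_1}\rfloor)$. A variable uses the value on its first edge as its number of random probes for chain 1. It also requests its $3L$ direct probes for chain 1, and $L$ probes of each seed. At check $c$, let the muted interval of chain 2 have length
$$2Q\Bigl(3+\sum_{e\ni c}\bigl(K_e+(2l+3)L\bigr)\Bigr).$$
This is at most $N_2$ for large $m$. To each request from a variable whose first edge leads to $c$, assign a distinct muted row $j\ne0$ with $j\equiv2\,\mathrm{colour}(c)\pmod{2Q}$. The interval contains enough such rows. Add the requested functional to that row, on that edge only. Chain 1 has no muted indices.

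Each $\widetilde W_e$ is invertible. Indeed, every seed occurs alone in some row, so the seeds of a kernel vector vanish. The pivots of chain 1 then force its bits to vanish. The functionals added in step 3 are now zero, and the pivots of chain 2 force the remaining bits to vanish.

The interval lengths have means bounded by a constant $J$ depending only on $l$ and $r$. Within each chain they are independent of each other and of that chain's other data. Choose $c_2$ so that $h\le l/r-c_2/m$ implies the hypothesis of Proposition 4.1 for both chains.

If reliabilities are ignored, the channel noise bits are independent Bernoulli$(p)$ variables. Since $h_2(x)\ge2x$ on $[0,1/2]$, we have $1-2p\ge1-h\ge R$. A row assigned in step 3 reveals its functional plus the noise of $r$ pivot bits of chain 2. By the colouring, different assigned rows use disjoint pivot bits. They therefore provide independent probes with $b=(1-2p)^r\ge b_0$.

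We recover the transformed noise $P_vZ_v$ in three stages.

*Seeds.* The seed rows form a locally tree-like binary $(l-1,r)$-regular code. The $L$ probes of a seed have Bhattacharyya parameter at most $\omega$. The usual bound on BP messages [2] gives $x_0\le\omega$ and $x_{j+1}\le\omega((r-1)x_j)^{l-2}$. Thus $x_j\to0$.

*Chain 1.* Suppose the seeds are known, and subtract them from the syndromes. The decoder adds a private uniform bit to each erased coordinate, and adjusts the syndromes and probes accordingly. This makes the erased coordinates uniform and independent of the channel noise. Ignoring the private bits and the reliabilities of chain 2, it now faces exactly the chain model. It applies Proposition 4.1 and then removes the private bits.

*Chain 2.* Suppose the seeds and chain 1 are known. Each erased coordinate of chain 1 is a requested functional of chain 2 plus an independent channel noise bit. Ignoring the reliabilities of chain 1, these are probes with $b=1-2p$. After the known terms are subtracted from the syndromes, Proposition 4.1 applies again.

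Each stage has bounded radius and arbitrarily small error. Choosing the accuracies in reverse order, we may replace the values assumed known by their estimates. Thus BP succeeds on average over the labels.

Finally, the labels take finitely many values and are local functions of independent choices. For each fixed radius, the frequencies of labelled neighbourhoods concentrate around their means. By a diagonal argument, choose labellings for which all these frequencies are within $o(1)$ of their means. For every channel and every fixed number of iterations, the bit error probability is a linear function of these frequencies. The chosen labellings therefore work for all the required channels at once. ∎

# 5 Lower Bound on the Gap

We prove part 2 of Theorem 1.1. Near the end of successful decoding, a symbol that is still uncertain can be recovered from two different directions. We show that this duplication costs a constant number of syndrome bits per symbol.

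Throughout, $m$ is fixed and all radii remain bounded as $n\to\infty$. Neighbourhoods that contain cycles contribute $o(n)$ to each sum, and we omit these terms.

For a node $u$, let $B_u^t$ be the collection of syndromes within distance $t$ of $u$. For an edge $e=(u,u')$, let $B_e^t=B_u^t\cap B_{u'}^t$. Following [13], put
$$F_t=\sum_uH(B_u^t)-\sum_eH(B_e^t),$$
where $u$ runs over variables and checks.

**Lemma 5.1 (Range of the Entropy Functional)** *We have $F_0\le nml/r$. For $t\ge1$,*
$$F_t\ge nmh-\sum_vH(Z_v\mid B_v^t).$$

*Proof.* The first claim holds because $F_0=\sum_cH(S_c)$. For the second, write each term as
$$H(B)=H(Z_A)+H(B\mid Z_A)-H(Z_A\mid B).$$
Take $A=\{v\}$ for a variable $v$ or an edge at $v$. For a check $c$, take its set of neighbours $\partial c$.

The terms $H(Z_A)$ contribute $nmh$. Given $Z_A$, the branches leaving $A$ are independent. Each branch entropy occurs equally often in node terms and in edge terms, so the terms $H(B\mid Z_A)$ cancel. Thus
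$$F_t=nmh-\sum_vH(Z_v\mid B_v^t)-\sum_cH(Z_{\partial c}\mid B_c^t)+\sum_{e=(v,c)}H(Z_v\mid B_e^t).$$
The last two sums together are nonnegative, by subadditivity and $B_e^t\subseteq B_c^t$. ∎

Let $T_u^k$ be the ball of radius $k$ around $u$. For $e=(u,u')$, let $T_e^k=T_u^k\cap T_{u'}^k$. For a subtree $T$, write $B_T^t=\bigcup_{u\in T}B_u^t$. Removing $e$ splits $T_e^k$ into two trees $T'$ and $T''$. Define
$$I_e^{t,k}=I(B_{T'}^t;B_{T''}^t\mid B_e^t).$$

**Lemma 5.2 (Cost of Duplicated Information)** *The sequence $F_t$ is nonincreasing. For $k\ge1$,*
$$\sum_eI_e^{t,k}\le2r^k(F_t-F_{t+k}).$$

*Proof.* For a subtree $T$, put
$$d_t(T)=\sum_{u\in T}H(B_u^t)-\sum_{e\in T}H(B_e^t)-H(B_T^t).$$
If an edge $e$ splits $T$ into $T'$ and $T''$, then $B_{T'}^t\cap B_{T''}^t=B_e^t$. Hence
$$d_t(T)=d_t(T')+d_t(T'')+I(B_{T'}^t;B_{T''}^t\mid B_e^t).$$
By induction, $d_t(T)\ge\sum_{e\in T}d_t(e)\ge0$, where an edge is viewed as a tree with two nodes. In particular $d_t(T_e^k)\ge I_e^{t,k}$.

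Set $\mathsf U_k=\sum_ud_t(T_u^k)$ and $\mathsf E_k=\sum_ed_t(T_e^k)$. The centres $u$ for which $T_u^k$ contains a given node or edge form a tree. The edges of that tree are exactly those $e$ for which $T_e^k$ contains it. A tree has one more node than edges, so
$$F_t-F_{t+k}=\mathsf U_k-\mathsf E_k.\tag{8}$$
Since $\mathsf U_1\ge2\mathsf E_1$, we obtain for every $t$
$$F_t-F_{t+1}\ge\sum_ed_t(e)\ge0.\tag{9}$$

For $j\ge2$ and $e=(u,u')$, the definitions give
$$d_t(T_e^j)=d_t(T_u^{j-1})+d_t(T_{u'}^{j-1})-d_t(T_e^{j-1})+d_{t+j-1}(e).$$
Let $\Omega=F_t-F_{t+k}$ and $\mathsf U_0=0$. All degrees are at most $r$. So this identity and (9) yield $\mathsf E_j\le r\mathsf U_{j-1}+\Omega$ for $1\le j\le k$. By (8), $\mathsf U_j\le r\mathsf U_{j-1}+2\Omega$. Therefore
$$\sum_eI_e^{t,k}\le\mathsf E_k\le\mathsf U_k\le2r^k\Omega .\qquad∎$$

*Proof of part 2 of Theorem 1.1.* Suppose BP succeeds. Put $w=m(l/r-h)$, which is $m$ times the gap. Let $p_t$ be the average error probability of the MAP estimate of $Z_v$ from $B_v^t$. Then $\lim_t\limsup_np_t=0$. By Fano's inequality, Lemma 5.1 and the monotonicity of $F_t$,
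$$F_t-F_{t+k}\le wn+o(n)\qquad\text{for bounded } t,k.\tag{10}$$

If $p_0\le\alpha/2$, the raw bit error probability is at most $\alpha/2$. Then $h\le h_2(\alpha/2)\le l/(2r)$, so $w\ge l/(2r)$.

Otherwise choose $t$ with $p_t>\alpha/2\ge p_{t+1}$. It may depend on $n$, but it is bounded. Let $\hat Z_u$ be the MAP estimate from $B_u^{t+1}$. The error events have a bounded range of dependence, so with high probability at most $\alpha n$ of them occur. By Lemma 3.1, the estimates $A_e$ have average error probability at most $\alpha/100$ for large $n$.

For $e=(v,c)$, let $e'$ be the next edge at $v$ in a fixed cyclic order. Take $k=2D+2$, and let $T'$ and $T''$ be the parts of $T_e^k$ that contain $c$ and $v$. Then $A_e$ is a function of $B_{T'}^t$, and $A_{e'}$ is a function of $B_{T''}^t$. Under their true joint law,
$$\mathbb P(A_e\ne A_{e'})\le\mathbb P(A_e\ne Z_v)+\mathbb P(A_{e'}\ne Z_v).$$

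Now consider the law that has the same conditional marginals given $B_e^t$ but makes the two sides conditionally independent. Under it, the probability of disagreement is at least the error of the best guess of $A_e$ from $B_e^t$. Since $B_e^t\subseteq B_v^t$, that error is at least the MAP error of $Z_v$ from $B_v^t$, minus $\mathbb P(A_e\ne Z_v)$.

Averaged over edges, the total variation distance between the two laws is therefore at least $\alpha/2-3\alpha/100\ge\alpha/4$. Pinsker's and Jensen's inequalities give
$$\sum_eI_e^{t,k}\ge\frac{l\,n\,\alpha^2}8 .$$
Lemma 5.2 and (10) now imply $w\ge l\alpha^2/(16r^{2D+2})$. The theorem holds with
$$c_1=\min\Bigl\{\frac l{2r},\ \frac{l\alpha^2}{16r^{2D+2}}\Bigr\}.\qquad∎$$

# 6 Conclusion

On typical regular graphs of variable degree at least three, the best labels bring BP within $\Theta(1/\log q)$ of capacity. Enlarging the alphabet does lead to capacity, as hoped in [1], but the alphabet must be exponential in the inverse gap. A decoder that stores its messages as vectors of length $q$ inherits this cost. On the erasure channel the messages are subspaces [1], and each message update takes time polynomial in the inverse gap.

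Our constants are far from practical, and several questions remain. The labels of Section 4 are general matrices, correlated through the marks of their endpoints. We do not know whether independent labels, or labels from $\mathrm{GF}(2^m)$, attain the order $1/m$.

Both parts of the proof use $l\ge3$. Cycle codes are the case in which larger alphabets helped most in [1], and it is open whether they can approach capacity with an alphabet that is only polynomial in the inverse gap.

# References

[1] V. Rathi and R. Urbanke, "Density evolution, thresholds and the stability condition for non-binary LDPC codes," *IEE Proc. Commun.*, 2005.

[2] T. Richardson and R. Urbanke, *Modern Coding Theory*, Cambridge University Press, 2008.

[3] M. Luby, M. Mitzenmacher, A. Shokrollahi and D. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inf. Theory*, 2001.

[4] I. Sason and R. Urbanke, "Parity-check density versus performance of binary linear block codes over memoryless symmetric channels," *IEEE Trans. Inf. Theory*, 2003.

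[5] M. Davey and D. MacKay, "Low-density parity check codes over GF(q)," *IEEE Commun. Lett.*, 1998.

[6] C. Poulliat, M. Fossorier and D. Declercq, "Design of regular $(2,d_c)$-LDPC codes over GF(q) using their binary images," *IEEE Trans. Commun.*, 2008.

[7] R. Cohen, N. Raviv and Y. Cassuto, "LDPC codes over the $q$-ary multi-bit channel," arXiv:1706.09146.

[8] S. Kudekar, T. Richardson and R. Urbanke, "Spatially coupled ensembles universally achieve capacity under belief propagation," arXiv:1201.2999.

[9] S. Kumar, A. Young, N. Macris and H. Pfister, "Threshold saturation for spatially-coupled LDPC and LDGM codes on BMS channels," arXiv:1309.7543.

[10] I. Andriyanova and A. Graell i Amat, "Threshold saturation for nonbinary SC-LDPC codes on the binary erasure channel," arXiv:1311.2003.

[11] J. Lyu and G. He, "SC-LDPC codes over $\mathbb F_q$: minimum distance, decoding analysis and threshold saturation," arXiv:2512.24232.

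[12] K. Kasai, "Spatially coupled MacKay-Neal codes achieve capacity on BMS channels at fixed degrees," arXiv:2609.15526.

[13] L. Bowen, "A measure-conjugacy invariant for free group actions," *Ann. of Math.*, 2010.

[14] S. Arora, C. Daskalakis and D. Steurer, "Message passing algorithms and improved LP decoding," *Proc. STOC*, 2009.

[15] G. Brito, I. Dumitriu and K. Harris, "Spectral gap in random bipartite biregular graphs and applications," *Combin. Probab. Comput.*, 2022.

[16] R. Lyons and F. Nazarov, "Perfect matchings as IID factors on non-amenable groups," *European J. Combin.*, 2011.

[17] S. Kudekar, T. Richardson and R. Urbanke, "Wave-like solutions of general 1-D spatially coupled systems," *IEEE Trans. Inf. Theory*, 2015.
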